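# The Speed of Interval Consensus with Random Intervals on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interval consensus each agent clips the value it transmits to an interval of its own. We ask how long the protocol takes in a large population with independent, identically distributed intervals. The network is vertex-transitive, and it is finite, undirected, or a Cayley digraph. Suppose first that the intervals share a point, that the law of the upper bounds behaves like a power at its lower edge, and that all agents start uniformly above that edge. We find the order of magnitude of the state at every time. We also give a necessary and sufficient condition for the state to follow, to first order, the all-to-all protocol run on an explicit clock. Among infinite, locally finite, undirected vertex-transitive graphs, the condition fails exactly for those of linear growth. On finite undirected networks whose relaxation time is negligible against Kemeny's constant, we obtain the limit law of the consensus time. Finally, we consider incompatible bounded intervals with atomless endpoints on a $d$-dimensional torus with $n$ nodes. With high probability convergence is globally exponential, with optimal rate asymptotic to a constant times $(\log n)^{-2/d}$. The constant depends on the law of the intervals only through the largest fraction of agents that accept a common value.

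## 1 Introduction

The speed of a linear consensus protocol is a property of the graph: the agents agree at a rate given by the spectral gap of the Laplacian. In the interval consensus protocol of Fontan, Shi, Hu and Altafini [1], every agent also has an interval of acceptable values and saturates its messages accordingly. If the graph is strongly connected and the intervals intersect, the agents agree on a point of the intersection. Later work covers random communication graphs [2] and second-order agents [3], and [3] proves uniqueness of the equilibrium when the intersection is empty.

These results describe the limit on a fixed network. In a large population, however, the intersection is determined by a few unusually demanding agents. As the common opinion approaches it, fewer agents object, and each of them has to pull a larger share of the network. This paper asks how long that takes, and how the answer depends on the graph. We draw the intervals independently from a common law and consider networks that look the same from every node. To our knowledge, the question has not been studied before.

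For compatible intervals, the graph enters the order of magnitude of the state through one function $g(t)$, a diagonal entry of the resolvent of the Laplacian. Under a condition that we show to be necessary and sufficient, the network at time $t$ behaves like the all-to-all network at time $t/g(t)$. For example, let the upper bounds be uniform on $[0,1]$, let the lower bounds be zero, and start from $1$. The state of an agent is then asymptotic to $3.03\ldots/t$ on $\mathbb Z^3$ and to $2\log t/(\pi t)$ on $\mathbb Z^2$. On $\mathbb Z$ it has order $t^{-1/2}$ and no deterministic equivalent. On tori, an incompatible population settles much faster than this, at an exponential rate that decreases only logarithmically with its size.

Several ideas come from other fields.

- On the all-to-all network, the compatible case is the Cayley–Moser stopping problem [5]. Its asymptotics are given in [6], and Poisson approximations of stopping problems are developed in [7]. On a graph, the offers are met by a random walk in a random scenery that the decision maker knows in advance. Extremes along such walks are studied in [8]. Our issue is whether knowing the scenery changes the optimal value.
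- Sparse obstacles are known to act through their capacity in the homogenization of elliptic problems [9, 10, 11], and we borrow the test function used there. Those results concern Euclidean domains. We need a statement that is uniform over graphs and time scales, together with its converse.
- The spectral condition in Corollary 2 is Aldous's condition for exponential hitting times [12]. A related fast-mixing condition makes the influence of stubborn agents homogeneous in linear models [4]. In our setting, the set of stubborn agents depends on the state.
- The incompatible case is modelled on the theory of random walks among independent traps [13, 14]. Our traps are the saturated agents of a nonlinear equilibrium, so they are not independent. The new step is to identify their effective density.

## 2 Problem Definition

### 2.1 The Model

The agents form a countable set $\mathrm V$ of size $2\le n\le\infty$, with $1/n=0$ when $n=\infty$. The weights $A=(a_{ij})$ are nonnegative, define a strongly connected digraph, and are normalized by $\sum_j a_{ij}=1$. The Laplacian is $L=I-A$. Agent $j$ has an interval $\mathcal I_j=[p_j,q_j]$, and $\psi_j$ is the projection onto it. The protocol of [1] is
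$$\dot x_i=\sum_j a_{ij}\big(\psi_j(x_j)-x_i\big),\qquad i\in\mathrm V. \tag{1}$$

**Definition 1.** The network is *homogeneous* if its weight-preserving automorphisms act transitively on $\mathrm V$, and it is finite, undirected ($a_{ij}=a_{ji}$), or a Cayley digraph ($\mathrm V$ is a group and $a_{ij}$ depends only on $i^{-1}j$).

We fix an agent $o$. The intervals are i.i.d., with a law that does not depend on the network, and $\mathbb P,\mathbb E$ refer to them. We consider two kinds of population.

**Assumption 1 (compatible).** We have $p_i\le0\le q_i$, and
$$F(z):=\mathbb P(q_i\le z)\sim\kappa z^\alpha\quad\text{as }z\downarrow0$$
for some $\kappa,\alpha>0$. The initial states lie in a fixed interval $[\underline x,\overline x]$ with $\underline x>0$.

The origin is thus the largest value that the whole population accepts. By monotonicity, starting above it is the worst case for the excess over it. Starting below the acceptable range is symmetric.

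**Assumption 2 (incompatible).** We have $0\le p_i<q_i\le1$, the laws of $p_i$ and $q_i$ have no atoms, and
$$\rho:=\max_z\mathbb P(z\in\mathcal I_i)<1 .$$

### 2.2 Examples

- *Agreeing on a price.* Each buyer accepts any price between zero and a reservation price that is uniform on $[0,1]$. The negotiation opens at $1$. Assumption 1 holds with $\alpha=\kappa=1$.
- *Opinions with comfort intervals.* Each agent voices only opinions that lie between two independent uniform points of $[0,1]$. The value $z$ is accepted with probability $2z(1-z)$, so Assumption 2 holds with $\rho=1/2$.

### 2.3 Paper Outline

Section 3 collects the tools. Section 4 treats compatible populations on homogeneous networks, and Section 5 treats incompatible populations on tori. Section 6 works out examples.

## 3 Background Material

Throughout, $\|\cdot\|$ is the $\ell^2$ norm, and $C,\gamma$ are positive constants that may change from line to line.

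### 3.1 Monotonicity

The system (1) is equivalent to
$$x(t)=e^{-t}x(0)+\int_0^te^{-(t-s)}A\psi(x(s))\,ds .$$
Picard iteration gives a unique solution for bounded initial states. It also shows that the order of initial states is preserved, and that a subsolution which starts below a solution stays below it. Under Assumption 1 we therefore have $x\ge0$ and $\psi_j(x_j)=\min\{x_j,q_j\}$.

### 3.2 Random Walk and Resolvent

Let $X$ be the walk that jumps from $i$ to $j$ at rate $a_{ij}$, independently of the intervals. We write $P_i,E_i$ for its law when started at $i$, and $T_S$ for the first time it is in $S$. On a homogeneous network put
$$\Gamma_t=\int_0^\infty e^{-s/t}e^{-sL}ds=(L+t^{-1}I)^{-1},\qquad Z_t(i,j)=\Gamma_t(i,j)-\frac tn .$$

For each of $A$, $\Gamma_t$ and $Z_t$, a column is a rearrangement of a row. This follows by counting equal entries in the finite case, by symmetry in the undirected case, and by inversion in the Cayley case. In particular, all rows and columns of $\Gamma_t$ sum to $t$, and $\|Z_t\|\le t$.

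Our results are stated in terms of
$$g(t)=Z_t(o,o),\qquad r(t)=\frac t{g(t)},\qquad \frac1{R(t)}=\frac1{r(t)}+\frac1n,\qquad \delta(t)=\frac{\sum_jZ_t(o,j)^2}{t\,g(t)} .$$
For undirected networks, $\delta(t)=tg'(t)/g(t)$. If the network is also finite, with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, then $g(t)=\frac1n\sum_{k\ge2}(\lambda_k+1/t)^{-1}$.

By the strong Markov property, $H_j:=E_oe^{-T_j/t}=\Gamma_t(o,j)/\Gamma_t(o,o)$. Hence $g>0$, and
$$\sum_jH_j=R,\qquad \delta=\frac r{R^2}\sum_j\Big(H_j-\frac Rn\Big)^2. \tag{2}$$
Thus $R(t)$ is the mean number of agents visited before an independent exponential time of mean $t$.

Let $N_h$ be the number of agents visited during $[0,h]$, and let $\bar N(h)=E_oN_h$. Subadditivity gives $\bar N(s)\le(1+s/h)\bar N(h)$. Also $P_o(T_j\le h)\le e\,E_oe^{-T_j/h}$. Therefore
$$\frac h{2t}R(t)\le\bar N(h)\le eR(h),\qquad 0<h\le t. \tag{3}$$

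**Lemma 1.** *Let $S$ contain each agent independently with probability $f>0$. Averaged over $S$, the probability that the walk makes no jump into $S$ during a given time interval of length $h\le t$ is at most $C\exp\big(-\gamma\sqrt{fR(t)h/t}\big)$. The constants are absolute.*

*Proof.* The strong Markov property gives $E_oN_h^2\le2\bar N(h)^2$. By the Paley–Zygmund inequality, $N_h\ge\bar N(h)/2$ with probability at least $1/8$.

Cut the time interval into $k$ equal pieces. By homogeneity, the numbers of agents visited in the pieces are independent. By (3), at least $R(t)h/(4kt)$ agents are visited, except with probability $(7/8)^k$. The walk jumps into all of these agents but at most one. The probability in question is thus at most
$$(7/8)^k+\exp\big(1-fR(t)h/(4kt)\big).$$
Take $k=\lceil\sqrt{fR(t)h/t}\,\rceil$. $\square$

We also use the classification of recurrent transitive graphs, which goes back to Varopoulos; see [15, Sections 5 and 14].

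**Lemma 2.** *Consider an infinite, connected, locally finite, undirected vertex-transitive graph with equal weights. If it has linear growth, the walk is recurrent. If the walk is recurrent, then for some $d\in\{1,2\}$ balls of radius $k$ have $\Theta(k^d)$ nodes and $P_o(X_s=o)=\Theta(s^{-d/2})$ as $s\to\infty$.*

### 3.3 Optimal Stopping

**Lemma 3.** *Under Assumption 1, for all $t,h\ge0$,*
$$x_i(t+h)=\min_\sigma E_i\big[q_{X_\sigma}\mathbf 1_{\sigma\le h}+x_{X_h}(t)\mathbf 1_{\sigma>h}\big].$$
*The minimum is over stopping times that are jump times of the walk or infinite. They may depend on all the intervals.*

*Proof.* This is the usual verification argument. By (1), the process $Y_s=x_{X_s}(t+h-s)$ has drift $\sum_ja_{X_sj}(x_j-q_j)_+$. Hence
$$Y_s-\sum_{\text{jump times }s'\le s}(Y_{s'}-q_{X_{s'}})_+$$
is a martingale. Stopping it at $\min\{\sigma,h\}$ gives the inequality $\le$. Equality holds when $\sigma$ is the first jump time at which $Y\ge q_X$. $\square$

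We call the quantity in brackets the *cost* of $\sigma$.

## 4 Nonempty Interval Intersection: Speed of Consensus

Assumption 1 is in force in this section. The first result says that the state always has order $(g(t)/t+1/n)^{1/\alpha}$.

**Theorem 1.** *There is a constant $C$, depending only on $F,\underline x,\overline x$, such that on every homogeneous network and for all $t,\varepsilon>0$,*
$$\mathbb E\,x_o(t)^2\le C R(t)^{-2/\alpha},\qquad \mathbb P\big(x_o(t)\le\varepsilon R(t)^{-1/\alpha}\big)\le C\varepsilon^\alpha .$$

To find the exact asymptotics, we compare (1) with the all-to-all protocol on the same intervals,
$$\dot c=\langle\psi_j(c)\rangle-c=-\langle(c-q_j)_+\rangle,\qquad c(0)=\overline x. \tag{4}$$
Here $\langle\cdot\rangle$ is the average over the agents if $n<\infty$, and the expectation if $n=\infty$.

**Theorem 2.** *Consider a sequence of homogeneous networks and times $t$ along which $r=r(t)\to\infty$ and $r/n$ stays bounded. The following are equivalent.*

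*(i) $\delta(t)\to0$.*

*(ii) For every $s>0$ and all admissible initial states, $x_o(st)/c(sr)\to1$ in probability.*

*If $r/n\to0$, then $c(sr)$ can be replaced in (ii) by $\big(\frac{\alpha+1}{\alpha\kappa sr}\big)^{1/\alpha}$.*

**Corollary 1.** *Fix an infinite, connected, locally finite, undirected vertex-transitive graph with equal weights, and let $t\to\infty$.*

*(i) If the graph does not have linear growth, then in probability*
$$x_o(t)\sim\Big(\frac{\alpha+1}{\alpha\kappa}\cdot\frac{g(t)}t\Big)^{1/\alpha}.$$

*(ii) If it has linear growth, then $x_o(t)$ has order $t^{-1/(2\alpha)}$ in probability. No deterministic function is asymptotic to $x_o(t)$ in probability.*

On a large finite network, with high probability all agents start above $q_*=\min_iq_i$. The consensus value is then $q_*$, by monotonicity and [1, Theorem 1]. The smallest upper bounds are spaced on the scale $(\kappa n)^{-1/\alpha}$, so we define the consensus time as
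$$\tau_\varepsilon=\inf\big\{t:\ \max_ix_i(t)\le q_*+\varepsilon(\kappa n)^{-1/\alpha}\big\}.$$
Let $\mathcal K=\sum_{k\ge2}1/\lambda_k$ be Kemeny's constant.

**Corollary 2.** *Consider finite undirected homogeneous networks with $n\to\infty$ and $\lambda_2\mathcal K\to\infty$. For every $\varepsilon>0$,*
$$\frac{\tau_\varepsilon}{\mathcal K}\ \longrightarrow\ \int_{\xi_1+\varepsilon}^\infty\frac{dz}{\sum_k(z-\xi_k)_+}\qquad\text{in distribution},$$
*where $\xi_1<\xi_2<\dots$ is a Poisson process with mean count $z^\alpha$ on $[0,z]$.*

**Remark 1.** Since $\sum_k\lambda_k\le n$, we have $\mathcal K\ge(n-1)^2/n$. The consensus time in Corollary 2 is therefore at least of order $n$. This includes expanders, on which linear consensus reaches the same precision in time $O(\log n)$.

By monotonicity, it suffices to prove the estimates and limits for a constant initial state $M\in\{\underline x,\overline x\}$. The joint law of the intervals and the solution is then invariant under automorphisms.

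### 4.1 Proof of Theorem 1

We have $F(z)\le Cz^\alpha$ for all $z\ge0$, and $F(z)\ge\gamma z^\alpha$ for $0\le z\le\overline x$. Also $R=R(t)\ge1$, by (2).

For the upper bound we use a stopping rule that becomes less selective as time runs out. Take any $\theta_0>0$, and for $k\ge0$ put
$$\theta_k=4^{k/\alpha}\theta_0,\qquad B_k=\big(t-2^{-k}t,\ t-2^{-k-1}t\big].$$
During each period $B_k$ with $\theta_k<M$, stop at any jump into $\{j:q_j\le\theta_k\}$. Let $\mathcal E_k$ be the event that the walk makes no such jump during $B_k$.

The cost never exceeds $M$. If it lies in $(\theta_k,\theta_{k+1}]$, then $\theta_k<M$ and $\mathcal E_k$ occurs. Lemmas 3 and 1 give
$$x_o(t)\le\theta_0+\sum_{k:\,\theta_k<M}\theta_{k+1}P_o(\mathcal E_k),\qquad \mathbb E P_o(\mathcal E_k)\le Ce^{-\gamma\sqrt{2^k\theta_0^\alpha R}}. \tag{5}$$
Taking $\theta_0=R^{-1/\alpha}$ and applying Minkowski's inequality proves the first claim.

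For the second claim we may assume $2\varepsilon\le\underline x$. Put $z=2\varepsilon R^{-1/\alpha}$ and $S=\{j:q_j\le z\}$. Lemma 3 gives $x_o(t)\ge zP_o(T_S>t)$. By Markov's inequality and (3),
$$\mathbb P\big(x_o(t)\le z/2\big)\le2\,\mathbb EP_o(T_S\le t)\le2eRF(z)\le C\varepsilon^\alpha.\qquad\square$$

### 4.2 Proof of Theorem 2

Step 1 identifies the limit of (4). Steps 2–4 show that (i) implies (ii), and Step 5 proves the converse. Passing to subsequences, we assume $r/n\to\vartheta\in[0,\infty)$.

**Step 1.** Put $b=(\kappa r)^{-1/\alpha}$, and define a measure by $\hat\Lambda(J)=r\langle\mathbf 1\{q_j/b\in J\}\rangle$. The variance of $\hat\Lambda(J)$ is at most $r/n$ times its mean.

If $\vartheta=0$, let $\Lambda$ be the measure with $\Lambda[0,z]=z^\alpha$.

If $\vartheta>0$, the points $q_j/b$ converge in law to a Poisson process $\xi_1<\xi_2<\dots$ with mean count $z^\alpha/\vartheta$ on $[0,z]$. Let $\Lambda$ put mass $\vartheta$ at each $\xi_k$. By Skorokhod's theorem we may assume that the rescaled order statistics converge almost surely. We assign them to the agents by an independent uniform permutation.

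In both cases $\hat\Lambda(J)\to\Lambda(J)$ in probability for every fixed bounded interval $J$. Moreover, the joint law of the upper bounds and $\Lambda$ is invariant under automorphisms.

Define
$$\Phi(z)=\int(z-w)_+\,\Lambda(dw)=\int_0^z\Lambda[0,w]\,dw,$$
and define $\hat\Phi$ from $\hat\Lambda$ in the same way. Let $\varphi_s$ be the flow of $\dot z=-\Phi(z)$. Almost surely $\Phi$ is locally Lipschitz, and $\Phi(z)\sim z^{\alpha+1}/(\alpha+1)$ at infinity. Hence $m(s)=\lim_{z\to\infty}\varphi_s(z)$ is finite, positive and continuous for $s>0$, and
$$\int_{m(s)}^\infty\frac{dz}{\Phi(z)}=s. \tag{6}$$
If $\vartheta=0$, then $m(s)=(\frac{\alpha+1}{\alpha s})^{1/\alpha}$. If $\vartheta>0$, then $m(s)$ decreases strictly to $\xi_1$.

The function $s\mapsto c(sr)/b$ solves $\dot z=-\hat\Phi(z)$ and starts from $\overline x/b\to\infty$. Fix a large $K$, and apply Chebyshev's inequality to $\hat\Lambda[0,w]$ at the points $w=2^kK/2\le\overline x/b$. With probability $1-O(K^{-\alpha})$ we obtain $\hat\Phi(z)\ge\gamma z^{\alpha+1}$ on $[K,\overline x/b]$. The solution then reaches $K$ within time $O(K^{-\alpha})$. On $[0,K]$ we have $\hat\Phi\to\Phi$ uniformly, in probability. Gronwall's inequality, followed by $K\to\infty$, gives $c(sr)/b\to m(s)$ in probability.

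This proves the last sentence of the theorem. It also shows that, with $u_i(s)=x_i(st)/b$, statement (ii) is equivalent to
$$u_o(s)\to m(s)\quad\text{in probability, for every }s>0. \tag{7}$$
By Theorem 1 and (3), $u_o(s)$ is bounded in $L^2$ for each $s>0$. Nothing in this step uses (i).

**Step 2.** Assume (i). Fix a bounded interval $J$, and let $S=\{j:q_j/b\in J\}$. We show that for every $h>0$,
$$P_o(T_S>ht)\to e^{-h\Lambda(J)}\quad\text{in probability}. \tag{8}$$
The density $f=\mathbb P(o\in S)$ is $O(1/r)$. In particular, $T_S$ can be replaced in (8) by the time of the first jump into $S$.

Fix $\beta>0$, and write $Z=Z_t$ and $Z'=Z_{t/\beta}$. The resolvent identity reads
$$Z'=Z+\frac{1-\beta}tZZ'.$$
Since $\|Z'\|\le t/\beta$, the norm of a row of $Z'$ is at most a constant times that of a row of $Z$. Rows and columns have equal norms, so the Cauchy–Schwarz inequality gives
$$\sum_jZ'(o,j)^2\le C_\beta\,tg\delta,\qquad |Z'(o,o)-g|\le C_\beta\,g\delta. \tag{9}$$

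Consider the potential
$$U(i)=\frac1g\sum_{j\in S}\Gamma_{t/\beta}(i,j)=\frac{\hat\Lambda(J)}\beta+W(i),\qquad W(i)=\frac1g\sum_jZ'(i,j)\big(\mathbf 1_{j\in S}-f\big).$$
The decomposition holds because the rows of $Z'$ sum to $0$ if $n<\infty$, and to $t/\beta$ if $n=\infty$. By independence and (9),
$$\mathbb EW(o)^2\le C_\beta fr\delta\to0,\qquad \eta:=\mathbb E\big[\,|W(j)-1|\ \big|\ j\in S\big]\to0 .$$
By homogeneity, $\eta$ does not depend on $j$.

The strong Markov property gives $U(o)=E_o[e^{-\beta T_S/t}U(X_{T_S})]$. Therefore
$$\Big|U(o)-\Big(1+\frac{\hat\Lambda(J)}\beta\Big)E_oe^{-\beta T_S/t}\Big|\le\sum_{j\in S}|W(j)-1|\,E_oe^{-\beta T_j/t}.$$
By (2), the right side has mean $f\eta R(t/\beta)$, which is $O(\eta)$ by (9). It follows that
$$E_oe^{-\beta T_S/t}\to\frac{\Lambda(J)}{\beta+\Lambda(J)}\quad\text{in probability}.$$
Every subsequence has a further subsequence along which this holds almost surely for all rational $\beta>0$. The extended continuity theorem for Laplace transforms gives (8).

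**Step 3.** We prove the lower bound in (7). Let $z$ be a finite nonnegative random variable that is a function of $\Lambda$. Write $u(s)\succeq z$ if $(z-u_o(s))_+\to0$ in probability, and $u(s)\preceq z$ if $(u_o(s)-z)_+\to0$ in probability. Both relations pass to almost sure limits in $z$.

The pair $(u_i(s),\Lambda)$ has the same law for every $i$, and it is independent of the walk. The two relations therefore imply, respectively,
$$E_o\big(z-u_{X_{ht}}(s)\big)_+\to0,\qquad E_o\big(u_{X_{ht}}(s)-z\big)_+\to0 \tag{10}$$
in probability. For the first limit, take expectations on $\{z\le K\}$ and let $K\to\infty$. For the second, take expectations and use the $L^2$ bound.

Let $Q$ be the smallest value of $q_j/b$ among the agents visited during $[0,ht]$. If $u(s)\succeq z$, then Lemma 3 and (10) give
$$u_o(s+h)\ge E_o\min\{z,Q\}-o_{\mathbb P}(1). \tag{11}$$
By (8),
$$E_o\min\{z,Q\}=\int_0^zP_o(Q>w)\,dw\ \to\ \int_0^ze^{-h\Lambda[0,w]}dw\ \ge\ \big(z-h\Phi(z)\big)_+ .$$
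Hence $u(s+h)\succeq(z-h\Phi(z))_+$, which is an Euler step for $\varphi$.

We have $u(0)\succeq K$ for every constant $K$. Iterating finitely many steps and then letting the step size tend to zero gives $u(s)\succeq\varphi_s(K)$. Letting $K\to\infty$ gives $u(s)\succeq m(s)$.

**Step 4.** We prove the upper bound in (7). Suppose that $u(s)\preceq z$ for some $s>0$. Fix $\eta>0$, and let $z'$ be the largest multiple of $\eta$ not exceeding $z$. Let $\sigma$ be the first jump into $\{j:q_j/b\le z'\}$, and put $S_l=\{j:(l-1)\eta<q_j/b\le l\eta\}$. Lemma 3 and (10) give
$$u_o(s+h)\le\sum_{1\le l\le z'/\eta}l\eta\,P_o(T_{S_l}\le ht)+zP_o(\sigma>ht)+o_{\mathbb P}(1).$$
By (8), the right side converges in probability to a limit that is at most
$$h\int_{[0,z']}(w+\eta)\,\Lambda(dw)+ze^{-h\Lambda[0,z']}.$$
Using $e^{-a}\le1-a+a^2$ and letting $\eta\to0$, we obtain
$$u(s+h)\preceq z-h\Phi(z)+h^2z\Lambda[0,z]^2.$$
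This is an Euler step with a locally bounded $O(h^2)$ error. As in Step 3, it follows that $u(s+s')\preceq\varphi_{s'}(z)$ for every $s'>0$.

To start the iteration we need a finite bound at a small time. Apply (5) at time $\varepsilon t$ with $\theta_0=b$. By (8), the Markov property and homogeneity,
$$P_o(\mathcal E_k)\to\exp\big(-2^{-k-1}\varepsilon\Lambda[0,4^{k/\alpha}]\big)$$
in probability for each $k$. By (3) and the second part of (5), the tail of the series, divided by $b$, is uniformly small in $L^1$. Hence
$$u(\varepsilon)\preceq z_0:=1+\sum_{k\ge0}4^{(k+1)/\alpha}\exp\big(-2^{-k-1}\varepsilon\Lambda[0,4^{k/\alpha}]\big)<\infty .$$
Thus $u(s)\preceq\varphi_{s-\varepsilon}(z_0)\le m(s-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof of (7).

**Step 5.** Assume now (7). The derivation of (11) did not use (i). Apply (11) with $z=m(s)$, and bound $(z-Q)_+$ by the sum of $(z-q_j/b)_+$ over the visited agents. This gives
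$$\sum_jP_o(T_j\le ht)\,\big(m(s)-q_j/b\big)_+\ \ge\ m(s)-m(s+h)-o_{\mathbb P}(1). \tag{12}$$
We combine this with (2) and with $H_j=\int_0^\infty e^{-h}P_o(T_j\le ht)\,dh$. There are two cases.

(a) Let $\vartheta>0$, and let $j_*$ be an agent with the smallest upper bound, with ties broken at random. It is uniform on $\mathrm V$. On the event $\{m(s)<\xi_2\}$, eventually only $j_*$ contributes to (12), and
$$m(s)-m(s+h)=(m(s)-\xi_1)(1-e^{-\vartheta h}).$$
The probability of this event tends to one as $s\to\infty$. Hence $P_o(T_{j_*}\le ht)\ge1-e^{-\vartheta h}-o_{\mathbb P}(1)$ for every $h$. Integrating gives
$$H_{j_*}\ge\frac{\vartheta}{1+\vartheta}-o_{\mathbb P}(1).$$
But $H_{j_*}$ lies in $[0,1]$, and its mean $R/n$ tends to $\vartheta/(1+\vartheta)$. Its variance therefore tends to zero. By (2), $\delta=(rn/R^2)\operatorname{Var}H_{j_*}\to0$.

(b) Let $\vartheta=0$, so that $R\sim r$ and $m$ is deterministic. Fix $\varepsilon>0$ and put $D=\{j:H_j>\varepsilon\}$. Then $|D|\le R/\varepsilon$.

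Each term of (12) is nonzero with probability $O(1/r)$. So all the terms with $j\in D$ vanish with probability bounded away from zero. This event is independent of the other terms. Consequently (12) remains true when the sum is restricted to $j\notin D$.

Take expectations, and use $r\,\mathbb E(z-q_j/b)_+\to\Phi(z)$. We obtain
$$\liminf\frac1r\sum_{j\notin D}P_o(T_j\le ht)\ \ge\ \frac{m(s)-m(s+h)}{\Phi(m(s))}.$$
Since $m$ is a power function and $\Phi(m)=-\dot m$, the right side tends to $h$ as $s\to\infty$. Fatou's lemma gives
$$\liminf\frac1r\sum_{j\notin D}H_j\ge\int_0^\infty he^{-h}dh=1 .$$
The sum over all $j$ equals $R\sim r$, so $\sum_{j\in D}H_j=o(r)$. Hence $\sum_jH_j^2\le\varepsilon R+o(r)$, and (2) gives $\limsup\delta\le\varepsilon$. Since $\varepsilon$ is arbitrary, (i) follows. $\square$

### 4.3 Proof of Corollary 1

Here
$$g(t)=\int_0^\infty e^{-s/t}P_o(X_s=o)\,ds,\qquad g(t)\delta(t)=\int_0^\infty\frac st\,e^{-s/t}P_o(X_s=o)\,ds .$$
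If the walk is transient, then $g$ has a finite positive limit, and $\delta\to0$ by dominated convergence. If it is recurrent with $d=2$ in Lemma 2, then $g=\Theta(\log t)$ and $g\delta=O(1)$. In both cases Theorem 2 gives (i).

Under linear growth we have $R=\Theta(\sqrt t)$, and Theorem 1 gives the order of $x_o(t)$. The distance of the walk from $o$ during $[0,t]$ is at most $N_t$. By (3), the walk stays in the ball of radius $2eR$ with probability at least $1/2$. That ball has $O(R)$ nodes.

For every fixed $K$, all upper bounds in the ball exceed $KR^{-1/\alpha}$ with probability bounded away from zero. In that case Lemma 3 gives $x_o(t)\ge KR^{-1/\alpha}/2$ for large $t$. A deterministic equivalent would thus eventually exceed every multiple of $R^{-1/\alpha}$, contradicting Theorem 1. $\square$

### 4.4 Proof of Corollary 2

Take $t=\mathcal K$. The eigenvalue formula for $g$ gives $ng(t)\sim\mathcal K$ and $\delta(t)\le1/(1+\lambda_2\mathcal K)$. Hence (7) holds with $\vartheta=1$.

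It remains to pass from one agent to the maximum. For $0<h<s$, Lemma 3 with $\sigma=\infty$ gives $u(s)\le e^{-htL}u(s-h)$. By homogeneity and the Cauchy–Schwarz inequality,
$$\max_iu_i(s)\le\langle u_j(s-h)\rangle+\Big(\sum_{k\ge2}e^{-2h\mathcal K\lambda_k}\Big)^{1/2}\langle u_j(s-h)^2\rangle^{1/2}.$$
The sum over $k$ is at most $\sum_{k\ge2}(h\mathcal K\lambda_k)^{-2}\le1/(h^2\lambda_2\mathcal K)$, which tends to zero. By (7) and the $L^2$ bound, the right side is at most $m(s-h)+o_{\mathbb P}(1)$.

Letting $h\to0$ and using $\max_iu_i(s)\ge u_o(s)$, we get $\max_iu_i(s)\to m(s)$ in probability. The maximum is nonincreasing in $s$, the function $m$ is strictly decreasing, and $q_*/b\to\xi_1$. The claim now follows from (6). $\square$

## 5 Empty Interval Intersection: Rate of Convergence to Equilibrium

We now take the nearest-neighbor torus of fixed dimension $d\ge1$, with equal sides, $n$ nodes and weights $1/(2d)$. Under Assumption 2, the intersection of the intervals is empty with probability tending to one.

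Let $\mu_d$ be the principal Dirichlet eigenvalue of $-\frac1{2d}\Delta$ on a ball of unit volume in $\mathbb R^d$, and put
$$\lambda^*=\mu_d\Big(\frac{\log(1/\rho)}{\log n}\Big)^{2/d}.$$

**Theorem 3.** *Let Assumption 2 hold on the torus, and fix $\varepsilon\in(0,1)$. With probability tending to one as $n\to\infty$, the system (1) has an equilibrium $\mathbf e$ with the following properties.*

*(i) For every initial state and every $t\ge0$,*
$$\|x(t)-\mathbf e\|\le3e^{-(1-\varepsilon)\lambda^*t}\,\|x(0)-\mathbf e\| .$$

*(ii) If $x_i(0)>\mathbf e_i$ for all $i$, then $e^{(1+\varepsilon)\lambda^*t}\|x(t)-\mathbf e\|$ is bounded away from zero for $t\ge0$.*

### 5.1 Proof of Theorem 3

Put $\nu=\log(1/\rho)$. Brouwer's theorem, applied to $A\psi$ on $[0,1]^n$, gives an equilibrium $\mathbf e$. Let $y=\psi(\mathbf e)$, so that $\mathbf e=Ay$ and $y_j\in\mathcal I_j$. For $D\subseteq\mathrm V$, let $\lambda(D)$ be the smallest eigenvalue of the principal submatrix $L_D$.

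**Step 1.** We reduce (i) to an eigenvalue estimate. Let $\mathrm V^+=\{j:\mathbf e_j\ge q_j\}$, $D^+=\mathrm V\setminus\mathrm V^+$ and $w=(x-\mathbf e)_+$. Since $\psi_j(x_j)-y_j\le w_j\mathbf 1_{j\in D^+}$,
$$w(t)\le e^{-t}w(0)+\int_0^te^{-(t-s)}A\mathbf 1_{D^+}w(s)\,ds .$$
Iterating this inequality on $D^+$ gives $w_{D^+}(t)\le e^{-tL_{D^+}}w_{D^+}(0)$. Substituting back gives
$$\|w(t)\|\le3e^{-\lambda t}\|w(0)\|\qquad\text{whenever }0\le\lambda\le\min\{\lambda(D^+),1/2\}.$$
The negative part of $x-\mathbf e$ is treated by reflection. It therefore suffices to prove that $\lambda(D^+)\ge(1-\varepsilon)\lambda^*$ with high probability.

**Step 2.** We bound the probability that a cube misses $\mathrm V^+$, using an event that depends only on the intervals inside the cube. Fix $0<\nu'<\nu''<\nu$.

As $\eta\to0$, the quantity $\sup_z\mathbb P(\mathcal I_j\cap[z,z+2\eta]\ne\emptyset)$ tends to $\rho$. Call a cube of side $\ell_0$ *calm* if all its intervals meet a common segment of length $\eta$. Each such segment lies in one of $O(1/\eta)$ fixed segments of length $2\eta$. Choosing $\eta$ small and then $\ell_0$ large, we make the probability of being calm at most $e^{-\nu''\ell_0^d}$.

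Let $B$ be a cube whose side $\ell_1$ is a multiple of $\ell_0$, tiled by cubes of side $\ell_0$. Suppose that $B\cap\mathrm V^+=\emptyset$. Then $y_j\ge\mathbf e_j$ on $B$, that is, $(Ly)_j\ge0$. Hence
$$\sum_{j\in B}(y_j-1)(Ly)_j\le0 .$$
Sum by parts. Each of the $O(\ell_1^{d-1})$ boundary edges contributes a bounded term, so
$$\sum_{\text{edges }ij\text{ in }B}(y_i-y_j)^2\le C\ell_1^{d-1}.$$

On a small cube that is not calm, $y$ oscillates by more than $\eta$. Some edge of that cube then has $|y_i-y_j|\ge\eta/(d\ell_0)$. Thus all but $C'\ell_1^{d-1}$ of the small cubes in $B$ are calm, where $C'$ does not depend on $\ell_1$.

Call $B$ *permissive* if this last property holds. It depends only on the intervals in $B$. A union bound over the exceptional small cubes gives
$$\mathbb P(B\text{ is permissive})\le\exp\big(-\nu''\ell_1^d+O(\ell_1^{d-1}\log\ell_1)\big)\le e^{-\nu'\ell_1^d} \tag{13}$$
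for large $\ell_1$.

**Step 3.** Put $\ell=(\log n)^{1/d}$. Fix $v>1/\nu'$ and a large $K$. A *window* is a cube whose side is the least multiple of $\ell_1$ above $K\ell$. There are $n$ windows, and we tile each by cubes of side $\ell_1$.

By (13) and independence, the permissive cubes of a given window have total volume above $v\log n$ with probability at most
$$2^{(2K/\ell_1)^d\log n}\,n^{-\nu'v}.$$
We fix $\ell_1$ so large that this is $o(1/n)$. With high probability, in every window the cubes that miss $\mathrm V^+$ then have total volume at most $v\log n$.

On this event, we claim that every vector $\phi$ which is supported in a window and vanishes on $\mathrm V^+$ satisfies, uniformly,
$$\phi^\top L\phi\ge\big(\mu_dv^{-2/d}-o(1)\big)\ell^{-2}\|\phi\|^2. \tag{14}$$
Suppose not, and take a sequence of vectors that violate (14) by a fixed margin. Rescale space by $\ell$, and normalize their piecewise constant extensions in $L^2(\mathbb R^d)$. By the discrete Rellich theorem, a subsequence converges in $L^2$ to some $\bar\phi\in H^1(\mathbb R^d)$ of unit $L^2$ norm, with
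$$\frac1{2d}\int|\nabla\bar\phi|^2<\mu_dv^{-2/d}.$$

On a cube $B$ that meets $\mathrm V^+$, the vector $\phi$ has a zero, so
$$\sum_{j\in B}\phi_j^2\le C_{\ell_1}\sum_{\text{edges }ij\text{ in }B}(\phi_i-\phi_j)^2.$$
Such cubes therefore carry a fraction $O(\ell^{-2})$ of $\|\phi\|^2$. Hence $\bar\phi$ is an $L^2$ limit of functions supported on sets of measure at most $v$, and $\{\bar\phi\ne0\}$ has measure at most $v$. This contradicts the Faber–Krahn inequality, which proves (14).

To remove the restriction to a window, let $\chi$ be a tent function supported in a window, with $\|\chi\|=1$ and $\chi^\top L\chi\le C(K\ell)^{-2}$. Let $\chi_a$ range over its $n$ translates. For every $\phi$ we have $\sum_a\|\chi_a\phi\|^2=\|\phi\|^2$, and
$$\sum_a(\chi_a\phi)^\top L(\chi_a\phi)=\phi^\top L\phi+\frac1{2d}\sum_{\text{edges }ij}\phi_i\phi_j\sum_a\big(\chi_a(i)-\chi_a(j)\big)^2\le\phi^\top L\phi+\frac{C\|\phi\|^2}{K^2\ell^2}.$$
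Here $C$ depends only on $d$. Together with (14), this gives
$$\lambda(D^+)\ge\big(\mu_dv^{-2/d}-CK^{-2}-o(1)\big)\ell^{-2}.$$
We may take $v$ arbitrarily close to $1/\nu$ and $K$ arbitrarily large. This proves (i).

**Step 4.** For (ii), we find a large ball in which no agent is saturated. Let $z$ attain the maximum $\rho$. Let $z_1$ be the largest point of the support of $p_j$ with $z_1\le z$, and let $z_2$ be the smallest point of the support of $q_j$ with $z_2\ge z$. Since there are no atoms, $\mathbb P(p_j<z_1,\ q_j>z_2)=\rho$.

Now fix $\nu'>\nu$ and $0<v<1/\nu'$. For small $\eta>0$, the segment $J=[z_1-\eta,z_2+\eta]$ lies in the interior of $\mathcal I_j$ with probability at least $e^{-\nu'}$. Let $D$ consist of the lattice points of a Euclidean ball of volume $v\log n$. Let $D_1$ and $D_2$ be the sets of nodes at graph distance one and two from $D$. Consider the pattern
$$J\subset\operatorname{int}\mathcal I_j\ \text{ on }D,\qquad |p_j-z_1|\le\eta\ \text{ on }D_1,\qquad |q_j-z_2|\le\eta\ \text{ on }D_2 .$$
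Its probability is at least $n^{-\nu'v-o(1)}$, and it has $n^{1-o(1)}$ disjoint translates. With high probability it occurs somewhere, and we place $D$ there.

On $D_2$ we have $y\le z_2+\eta$. Suppose that the maximum of $y$ on $D\cup D_1$ is larger, and is attained at $j$. Then $y_j>p_j$, so $y_j\le\mathbf e_j=(Ay)_j$. All neighbors of $j$ must then attain the same value. This propagates to $D_2$, which is a contradiction.

In the same way, the bound $y\ge z_1-\eta$ extends from $D_1$ to $D$. Thus $y_j\in J$ on $D$, and $\mathbf e_j=y_j$ is an interior point of $\mathcal I_j$ there.

Let $\phi\ge0$ be a principal eigenvector of $L_D$, extended by zero. For small $\gamma>0$, the function $\mathbf e+\gamma e^{-\lambda(D)t}\phi$ is a subsolution of (1) that starts below $x(0)$. Hence
$$x(t)-\mathbf e\ge\gamma e^{-\lambda(D)t}\phi .$$
Sampling smooth test functions supported in the ball gives $\lambda(D)\le(1+o(1))\mu_d(v\log n)^{-2/d}$. Taking $v$ close to $1/\nu$ proves (ii). $\square$

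## 6 Worked Examples

Examples 1–3 use the price model of Section 2.2. On an infinite network with $r\to\infty$ and $\delta\to0$, Theorem 2 then gives $x_o(t)\sim2g(t)/t$.

**Example 1.** Corollary 1 and the classical Green functions give the following.

| Graph | Behavior of $g(t)$ | Behavior of $x_o(t)$ |
|---|---|---|
| $k$-regular tree, $k\ge3$ | $\to\frac{k-1}{k-2}$ | $\sim\frac{2(k-1)}{(k-2)t}$ |
| $\mathbb Z^3$ | $\to1.516\ldots$ | $\sim3.03\ldots/t$ |
| $\mathbb Z^2$ | $\sim\frac{\log t}\pi$ | $\sim\frac{2\log t}{\pi t}$ |
| $\mathbb Z$ | order $\sqrt t$ | random, of order $t^{-1/2}$ |

**Example 2.** Let each node of $\mathbb Z^2$ listen only to its right and upper neighbors, with equal weights. Put $a=t/(1+t)$. Then $g=a$, and
$$\sum_jZ_t(o,j)^2=\sum_{k\ge0}a^{2k+2}\binom{2k}k4^{-k}=O(\sqrt t).$$
Hence $\delta\to0$ and $x_o(t)\sim2/t$. Two incoming links per agent give the same first-order speed as all-to-all communication. On the directed line, in contrast, $\delta\to1/2$, and statement (ii) of Theorem 2 fails.

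**Example 3.** Consider the cylinder $\mathbb Z\times(\mathbb Z/k\mathbb Z)$, with $k\to\infty$ and $t\ge k^2$. For $s\ge1$ the return probability has order $1/s+1/(k\sqrt s)$. So $g$ has order $\log k+\sqrt t/k$, and $g\delta$ has order $\sqrt t/k$. The all-to-all description holds if and only if $t=o(k^2\log^2k)$. It thus survives beyond the time $k^2$ at which the walk becomes one-dimensional.

**Example 4.** On the torus, $\lambda_2$ has order $n^{-2/d}$. Kemeny's constant has order $n\log n$ for $d=2$ and order $n$ for $d\ge3$. By Corollary 2, the price model needs times of these orders to come within $1/n$ of its limit. By Theorem 3, the opinion model of Section 2.2 comes within $1/n$ of its equilibrium in time $O((\log n)^{1+2/d})$, from any initial state in $[0,1]^n$.

## 7 Conclusion

For a compatible population that starts above its acceptable range on a homogeneous network, the speed of interval consensus is governed by the number of distinct agents that a random walk meets. Theorem 2 says exactly when the graph does nothing more than replace the clock $t$ by $t/g(t)$. For an incompatible population on a torus, the rate is set by the largest region whose agents all accept the most popular value.

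We have not treated networks that are not vertex-transitive. For compatible populations that start on both sides of the acceptable range, our results give only upper bounds. The limit law on graphs of linear growth also remains to be identified.
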